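# Index policies for shooting problems: a proof by counting shots

Claude

*Autonomous unpublished manuscript*

**Abstract**

Red shoots at finitely many Blue targets until she is killed or chooses to disengage. For countable state spaces and bounded, discounted returns, Glazebrook, Kirkbride, Mitchell, Gaver and Jacobs deduced from the theory of multi-armed bandits that an index policy is optimal. We prove their theorem directly from the definition of the index. When discounting is treated as a risk to Red, her return depends only on how many shots she fires at each target. A classical exchange of policies then reduces to one identity between these counts. The proof solves no optimal stopping problem and needs no prevailing charge process, formula for the value function or induction on states.

## 1 Introduction

In a multi-armed bandit problem, one of several independent projects is advanced at each step while the rest stand still. Gittins and Jones (1974) showed that expected discounted return is maximised by always advancing a project of largest *index*, a number computed from that project alone. Glazebrook *et al.* (2006) study a version in which the projects are Blue targets and the controller is a Red shooter, who may be killed in any engagement and is always free to disengage. Their Theorem 1, on which the rest of their analysis is built, asserts that Red has an optimal index policy. They obtain it by recognising a generalised bandit in the sense of Nash (1980) and appealing to the semi-Markov form of Gittins' theorem. The difficulty therefore lies in the result they quote.

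That result has many proofs, which are compared by Frostig and Weiss (2016) and by Scully and Terenin (2025). The shortest are of three kinds.

(1) Tsitsiklis (1994) removes a state of highest index and uses induction on the number of states. This requires finite state spaces, whereas two of the three applications in Glazebrook *et al.* (2006) have infinite ones.

(2) Weber (1992) identifies the optimal way to play one project against a fair charge, and lowers the charge whenever play would stop. The resulting *prevailing charges* bound the return of every policy. He then shows that the index policy both attains its bound and makes that bound largest.

(3) Whittle (1980) solves a stopping problem for each project and each retirement reward, assembles the solutions into a candidate value function, and verifies the optimality equation. Scully and Terenin (2025) give a probabilistic version of this argument.

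The proof below covers countable state spaces without the constructions in (2) or (3). All it uses about the index is that it is a supremum of ratios. In particular, we need not know that the supremum is attained, or how the index behaves along a path.

Several ingredients are borrowed. The exchange, which brings a block of plays of the best project to the front of an arbitrary policy, is that of Varaiya, Walrand and Buyukkoc (1985), and theirs is the closest earlier proof. In their setting the exchange shifts returns by random lengths of time, and a lemma on monotone random weights is needed to control the changes in discounting. Reading discounting as termination is standard; see Sonin (2008) for its bearing on the index. Cowan, Katehakis and Ross (2023) express returns through the numbers of plays made before termination and have a form of our inequality (5). They go on to reduce the problem to an auxiliary one with non-increasing returns. Our constant $g$ is Whittle's retirement reward, or Weber's charge, held at a single level.

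The contribution here is to carry out the exchange on the final shot counts, where there are no time shifts to control. This gives identity (8), which we have not seen elsewhere. Each of its remainder terms has non-positive mean by the definition of the index.

Section 2 states the model and the theorem, and Section 3 contains the whole proof. Section 4 deduces that the supremum defining the index is attained and that actions of smaller index are strictly suboptimal.

## 2 The Model for a Single Conflict with Disengagement

Red faces $N$ Blues and acts at times $t=0,1,2,\ldots$ for as long as the conflict lasts.

(i) Blue $j$ has state $X_j(t)\in\Omega_j\cup\{\omega_j\}$, where $\Omega_j$ is countable and contains the initial state. Entry to the absorbing state $\omega_j$ means that Red has been killed while engaging Blue $j$. This ends the conflict.

(ii) At each epoch Red either shoots at one Blue or disengages. Disengagement also ends the conflict.

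(iii) A shot at Blue $j$ changes its state according to a Markov law $P_j$. The other Blues keep their states.

(iv) A shot at Blue $j$ at time $t$ earns $\beta^tR_j\{X_j(t)\}$, where $\beta\in(0,1)$ and $R_j:\Omega_j\to\mathbb R^+$ is bounded. Disengagement at time $t$ earns $\beta^tR_d$.

A *policy* $\nu$ chooses each action from the history so far. Write $V_\nu(\boldsymbol x)$ for its expected total return from the initial state $\boldsymbol x$, and put $V=\sup_\nu V_\nu$, a bounded function. Randomised policies are mixtures of deterministic ones and cannot raise this supremum, so we take policies to be deterministic.

Suppose that Red shoots only at Blue $j$, from state $x\in\Omega_j$ up to a stopping time $\tau\in\{1,2,\ldots,\infty\}$. Thus $\tau$ is a rule which decides, from the states seen so far, whether to fire again. With $R_j(\omega_j)=0$ and $\beta^\infty=0$, let

$$
R_j(x,\tau)=E\Big[\sum_{t<\tau}\beta^tR_j\{X_j(t)\}\Big],\qquad
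S_j(x,\tau)=1-E\big[\beta^\tau I\{X_j(\tau)\ne\omega_j\}\big], \tag{1}
$$

where $I$ denotes an indicator. Since $1-\beta\le S_j(x,\tau)\le1$, the index

$$
G_j(x)=\sup_{\tau\ge1}\frac{R_j(x,\tau)}{S_j(x,\tau)} \tag{2}
$$

is finite and non-negative. By truncation, restricting to finite $\tau$ gives the same supremum.

**Theorem 1** *In the model (i)–(iv), suppose that at every epoch of the conflict Red disengages if*

$$
R_d>\max_{1\le j\le N}G_j\{X_j(t)\},
$$

*and otherwise shoots at any Blue attaining this maximum. Then her policy is optimal from every initial state. It remains optimal if she also disengages at any epochs she pleases at which $R_d$ equals the maximum.*

## 3 Optimality of Index Policies

### 3.1 Returns as functions of shot counts

Regard disengagement as a shot at an extra target $N+1$, which pays $R_d$ and is certain to be fatal to Red. By (2) its index is $R_d$. We must show that any policy which always shoots at a target of largest index is optimal.

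Next, replace discounting by risk. For $x,y\in\Omega_j$, change the transition probability to $\beta P_j(x,y)$, send the remaining probability to $\omega_j$, and cease to discount. The probability of any history in which Red survives $t$ shots is multiplied by $\beta^t$. Hence every $V_\nu$ is unchanged, $R_j(x,\tau)$ is the expected return from shooting at $j$ up to $\tau$, and $S_j(x,\tau)$ is the probability that one of those shots is fatal.

Fix the initial state $\boldsymbol x$. Using the new laws, draw in advance independent paths

$$
\xi_j(0)=x_j,\ \ \xi_j(1),\ \ldots,\ \xi_j(L_j)=\omega_j,\qquad 1\le j\le N+1,
$$

each ending on its first visit to $\omega_j$. Red's $s$th shot at target $j$ reveals $\xi_j(s)$, and her $L_j$th is fatal. We have $EL_j\le(1-\beta)^{-1}$, so all expectations below are finite. Put $g=\max_{1\le j\le N+1}G_j(x_j)$ and

$$
Y_j(n)=\sum_{s<n}R_j\{\xi_j(s)\}-gI(n=L_j),\qquad 0\le n\le L_j. \tag{3}
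$$

This is the return from the first $n$ shots at $j$, less $g$ if the last is fatal. Note that $Y_j(0)=0$.

Let $n_j$ be the total number of shots which a policy $\nu$ fires at $j$. Exactly one shot in the conflict is fatal, so

$$
V_\nu(\boldsymbol x)=g+\sum_jEY_j(n_j). \tag{4}
$$

Call a random integer $\sigma\in[0,L_j]$ a *$j$-time* if it is a stopping time for $\xi_j$ whenever the other paths are held fixed. The count $n_j$ is a $j$-time, because whether Red fires an $(s+1)$st shot at $j$ is settled before $\xi_j(s+1)$ is revealed. We have

$$
EY_j(\sigma)\le0\quad\text{for every $j$-time }\sigma. \tag{5}
$$

Indeed, fixing the other paths leaves the law of $\xi_j$ unchanged. Since $\xi_j(0)$ is given, $\sigma$ is then either identically zero or always positive. In the first case $Y_j(\sigma)=0$. In the second its conditional mean is $R_j(x_j,\sigma)-gS_j(x_j,\sigma)$, which is at most zero by (2).

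### 3.2 The exchange

**Lemma 2** *For any policy $\nu$, any target $i$ and any stopping time $\tau\ge1$ for that target, there is a policy $\nu'$ whose first shot is at $i$ and for which*

$$
V_{\nu'}(\boldsymbol x)\ \ge\ V_\nu(\boldsymbol x)+R_i(x_i,\tau)-gS_i(x_i,\tau). \tag{6}
$$

**Proof.** We may assume that $\tau\le L_i$. Under $\nu'$, Red first shoots at $i$ up to $\tau$ and records the outcomes. If she survives, she runs $\nu$ from its beginning. She answers its first $\tau$ requests for a shot at $i$ from the record, and fires every other shot it requests. This uses only outcomes she has already seen, so $\nu'$ is a policy.

Let $F=\{\tau=L_i\}$ be the event that the opening burst is fatal. On $F$, Red fires the burst alone. Off $F$, she fires exactly those shots which belong to the burst or are fired by $\nu$. Her counts are therefore

$$
n_i'=\max(n_i,\tau),\qquad n_j'=n_jI(F^c)\quad(j\ne i). \tag{7}
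$$

As unordered pairs, $\{n_i,\tau\}=\{n_i',\min(n_i,\tau)\}$ and, for $j\neq i$, $\{n_j,0\}=\{n_j',n_jI(F)\}$. Hence

$$
\sum_jY_j(n_j)+Y_i(\tau)
=\sum_jY_j(n_j')+Y_i\big(\min(n_i,\tau)\big)+\sum_{j\ne i}Y_j\big(n_jI(F)\big). \tag{8}
$$

Now $\min(n_i,\tau)$ is an $i$-time, being the minimum of two. For $j\ne i$, $n_jI(F)$ is a $j$-time, since $F$ is determined by $\xi_i$. By (5), the corresponding terms of (8) have non-positive means. Taking expectations and using (4) gives $V_\nu(\boldsymbol x)+EY_i(\tau)\le V_{\nu'}(\boldsymbol x)$, which is (6). $\square$

**Proof of Theorem 1.** Let $i$ be any target with $G_i(x_i)=g$. By (2), and since $S_i\le1$, we can choose $\tau$ to make $R_i(x_i,\tau)-gS_i(x_i,\tau)$ as close to zero as we wish. Lemma 2 then shows that $V(\boldsymbol x)$ is the supremum of the returns of policies whose first shot is at $i$. Conditioning on the outcome of that shot,

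$$
V(\boldsymbol x)\le R_i(x_i)+\beta\sum_{y\in\Omega_i}P_i(x_i,y)V(\boldsymbol x^{i,y}), \tag{9}
$$

where $\boldsymbol x^{i,y}$ is $\boldsymbol x$ with $x_i$ replaced by $y$.

Inequality (9) holds at every state in which the conflict is active, for every target of largest index there. Apply it $t$ times along any policy $\nu^*$ which always chooses such a target. It shows that $V(\boldsymbol x)$ exceeds the expected return from the first $t$ shots of $\nu^*$ by at most $\beta^t\sup|V|$. Letting $t\to\infty$ gives $V(\boldsymbol x)\le V_{\nu^*}(\boldsymbol x)$. $\square$

**Comments**

(a) The proof uses neither the sign of the returns nor the presence of target $N+1$. Omitting that target and taking $P_j(x,\omega_j)=0$ gives the classical index theorem for discounted bandits with countable state spaces and bounded returns.

(b) The condition $\beta<1$ serves only to bound the risk of each shot away from zero. The same proof applies when $\beta=1$ and $P_j(x,\omega_j)\ge\epsilon>0$ for all $j$ and $x$, with $1-\epsilon$ replacing $\beta$ in the bounds.

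Glazebrook *et al.* (2006) exempt from this condition the absorbing state in which a Blue is known to be dead. Suppose that this state pays nothing and that $R_d\ge0$. With $\beta=1$, a policy loses nothing by omitting shots at such Blues, and disengaging if it would never do anything else. We may therefore declare these shots fatal. This gives the exempt state index zero and leaves the other indices unchanged.

## 4 Two Consequences

Both of the following facts are classical; see Gittins (1989). The first is usually a preliminary to the index theorem, but here it follows from the theorem. It justifies writing a maximum in (2), as Glazebrook *et al.* (2006) do, provided that $\tau$ may be infinite.

**Corollary 3** *In the model (i)–(iv):*

*(i) The supremum in (2) is attained by the first time $\tau^*\ge1$, possibly infinite, at which Blue $j$ enters $\omega_j$ or occupies a state of index at most $G_j(x)$.*

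*(ii) If $\nu$ begins with target $k$, $1\le k\le N+1$, and $g$ is the largest of the $N+1$ initial indices, then*

$$
V(\boldsymbol x)-V_\nu(\boldsymbol x)\ge(1-\beta)^2\{g-G_k(x_k)\}.
$$

**Proof.** (i) Let Red face Blue $j$ alone, in state $x$, with $R_d=G_j(x)$. By Theorem 1 it is optimal to disengage at once, and also optimal to shoot up to $\tau^*$ and then disengage if alive. Equating the two returns gives

$$
R_d=R_j(x,\tau^*)+R_d\{1-S_j(x,\tau^*)\},
$$

so that $R_j(x,\tau^*)/S_j(x,\tau^*)=G_j(x)$.

(ii) Assume that $G_k(x_k)<g$. In (8), take $i$ of largest index and $\tau$ attaining that index, so that $EY_i(\tau)=0$. Condition on the paths other than $\xi_k$. On $F$, the count $n_kI(F)=n_k$ is a positive stopping time, so the conditional mean of $Y_k(n_kI(F))$ is at most $-(1-\beta)\{g-G_k(x_k)\}$. Off $F$ it is zero, and $P(F)=S_i(x_i,\tau)\ge1-\beta$. Use this bound in place of (5) for target $k$ when taking expectations in (8), and note that $V_{\nu'}\le V$. $\square$
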